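# Optimal acceleration of t-SNE beyond the linear regime

Claude

*Autonomous unpublished manuscript*

## Abstract

Iwasaki and Hino solved the dynamics of accelerated t-SNE in closed form while the embedding is much smaller than the width of the kernel. In that regime the objective has barely changed. We follow the nonlinear dynamics until the objective is globally minimized. For data with $R$ separated clusters of nearly equal size, we prove that the high-resolution flow of Nesterov's method with exaggeration, started from a small random initialization, comes within any fixed tolerance of the infimum in time $\sqrt R$, up to logarithmic factors. The flows of gradient descent and of constant momentum need time at least of order $R$. No friction schedule improves on $\sqrt R$ by more than logarithmic factors. The speed-up is therefore quadratic and optimal, although the objective is not convex. The proof combines a convex functional from optimal transport with the expansion of phase-space volume caused by Nesterov's look-ahead step.

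## 1 Introduction

The t-SNE algorithm (van der Maaten & Hinton, 2008) is nearly always run with momentum. Iwasaki & Hino (2025) compared gradient descent (GD), the constant momentum method (MM) and Nesterov's accelerated gradient method (NAG) by linearizing the early exaggeration (EE) stage. They found that all three methods contract each cluster to a point, and that the cluster modes grow faster under NAG.

Their analysis ends while the embedding is still small. Essentially all of the decrease of the objective happens later, when the clusters repel each other through a saturating, normalized force. This part of the run is slow when there are many clusters, because the embedding must grow to radius $\sqrt R$ to make room for $R$ of them.

This paper determines whether acceleration survives in that regime, and whether another momentum schedule could do better.

### 1.1 Contributions

Let $E$ be the exaggerated t-SNE objective, normalized to have infimum zero. Initially $4E\approx\log R$.

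- We prove global convergence of the nonlinear NAG flow and find its learning curve: $4E=\log^+(R/t^2)+O(\log\log R)$ after a transient, followed by polynomial decay to zero. [Theorems 5.1, 5.2]
- We show that GD and MM satisfy $4E\ge\log(R/t)-O(1)$, and that every friction schedule satisfies $4E\ge \log(R/t^2)-O(\log\log R)$. [Theorem 4.1]
- We give an acceleration principle that needs no convexity of the objective. The convexity is placed in a test function instead. [Proposition 6.1]
- We prove that a crowded embedding either pushes its clusters apart in the sense of optimal transport or expands phase-space volume. Neither can continue for long. [Propositions 6.2, 6.3]

All proofs are in the appendices.

### 1.2 Key takeaways for t-SNE users

Time corresponds to the iteration count $k$ through $t=kh$ for GD and MM, and $t=k\sqrt h$ for NAG. Here $nh$ is the learning rate for $n$ points. Take well-connected clusters, exaggeration $\sqrt R\lesssim\alpha\lesssim R$, and the usual learning rate of order $n/\alpha$. Up to logarithmic factors, the flows give the following costs of reaching a fixed tolerance.

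| Method | Time | Corresponding iterations |
|---|---|---|
| GD, MM | at least $R$ | at least $\alpha R$ |
| Any friction schedule | at least $\sqrt R$ | at least $\sqrt{\alpha R}$ |
| NAG | at most $\sqrt R$ | at most $\sqrt{\alpha R}$ |

A fixed momentum coefficient gains at most a constant factor. A coefficient that tends to one changes the exponent. These are theorems about the continuous-time models, and the last column only converts units.

## 2 Related work

### 2.1 Theory of t-SNE

Linderman & Steinerberger (2019), Arora et al. (2018) and Cai & Ma (2022) prove that clusters form while the embedding is small. Their guarantees concern relative distances, not the optimality of the objective. Iwasaki & Hino (2025) extend the analysis of Cai and Ma to MM and NAG.

For the nonlinear gradient flow, Jeong & Wu (2024) give conditions for boundedness. Weinkove (2024) proves a sharp $O(t^{1/4})$ diameter bound for fixed positive affinities. Haridas & Murray (2026) study the many critical points of the energy. These works give no rate of convergence to the infimum.

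### 2.2 Accelerated methods as differential equations

Su et al. (2016) derived the equation with friction $3/t$. Shi et al. (2022) retained the terms of order $\sqrt h$, which distinguish NAG from the heavy ball method. We use such a high-resolution equation, in a first-order form like that of Alvarez et al. (2002).

Known nonconvex acceleration results concern approximate stationary points (Jin et al., 2018), or assume a landscape close to a convex one (Gupta & Wojtowytsch, 2024). Chen et al. (2025) prove acceleration for functionals of measures that are displacement convex in the sense of McCann (1997). The t-SNE objective is not displacement convex.

### 2.3 Origins of the tools

Proposition 6.1 is modeled on the interaction Morawetz estimates of Colliander et al. (2004). Serre (2018) used optimal transport to bound the space-time integral of $\rho^{1/2}\times$pressure in a planar gas, and the same quantity appears in Appendix C. Proposition 6.2 is a phase-space version of the entropy estimate for nonlocal porous medium equations (Lions & Mas-Gallic, 2001). Proposition 6.4 is a quantitative asymptotic phase argument (Fenichel, 1974).

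## 3 The t-SNE algorithm and its flows

Let $\mathbf P=(p_{ij})$ be symmetric and nonnegative, with zero diagonal and total sum one. Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of its Laplacian $\mathbf L(\mathbf P)$. We assume throughout:

**(D1)** The set $[n]$ is partitioned into $R\ge2$ clusters of sizes $n_a=\pi_an\ge2$, with $|R\pi_a-1|\le c_0$. Moreover $p_{ij}=0$ when $i$ and $j$ lie in different clusters.

Here $c_0\le1/2$ is a small universal constant. Exact zeros occur for separated clusters under the nearest-neighbor affinities of van der Maaten (2014). The letters $c,C$ denote positive universal constants that may change from line to line. We put $\ell=\log(4R)$.

For embeddings $Y=(y_i)\in(\mathbb R^2)^n$ we use the inner product $\langle Y,Y'\rangle=n^{-1}\sum_iy_i\cdot y_i'$ and its norm. Define $w(y)=(1+|y|^2)^{-1}$, $w_{ij}=w(y_i-y_j)$, and

$$Z=\frac1{n^2}\sum_{i\ne j}w_{ij},\qquad q_{ij}=\frac{w_{ij}}{n^2Z},\qquad F_i=n\sum_{j\ne i}(q_{ij}-\alpha p_{ij})w_{ij}(y_i-y_j).$$

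A GD step is $Y\mapsto Y+hF(Y)$. The objective is

$$E(Y)=\frac\alpha4\sum_{i\ne j}p_{ij}\log(1+|y_i-y_j|^2)+\frac14\log\frac Z\zeta,\qquad \zeta=\sum_a\frac{n_a(n_a-1)}{n^2}.\tag{1}$$

This form of the exaggerated objective is known (Böhm et al., 2022). For $\alpha=1$, $4E$ is the Kullback–Leibler divergence up to an additive constant. Note that $1/(2R)\le\zeta\le2/R$ and $1/n\le\zeta$.

Put $\beta=\sqrt h$. Let $Y_k$ be the look-ahead point of NAG, and let $Y_k-\beta V_k$ be its main iterate. Then NAG reads

$$V_{k+1}=\tfrac{k}{k+3}\big(V_k+\beta F(Y_k)\big),\qquad Y_{k+1}=Y_k+\beta\big(V_{k+1}+\beta F(Y_k)\big).$$

This is a semi-implicit Euler scheme with step $\beta$ for the **NAG flow**

$$\dot Y=V+\beta F(Y),\qquad \dot V=F(Y)-\frac3tV,\qquad t\ge1.\tag{2}$$

Dropping $\beta F$ and linearizing at $Y=0$ gives the Bessel equation of Iwasaki and Hino, after rescaling time. Since $F$ is smooth and bounded, solutions of (2) exist for all time.

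Let $\mathcal C$ be the space of embeddings that are constant on each cluster. We write its elements as $x=(x_a)_{a\in[R]}$. On $\mathcal C$ the attraction vanishes, so for every $\alpha$,

$$Z=\zeta+\sum_{a\ne b}\pi_a\pi_bw(x_a-x_b),\qquad F_a=\frac1Z\sum_b\pi_bw(x_a-x_b)^2(x_a-x_b),\qquad E=\frac14\log\frac Z\zeta\ge0.\tag{3}$$

In particular, $\mathcal C\times\mathcal C$ is invariant under (2).

**Lemma 3.1.** *We have $F=-\nabla E$. Along (2), the energy $H=E+\frac12\|V\|^2$ satisfies*

$$\dot H=-\beta\|F\|^2-\frac3t\|V\|^2.\tag{4}$$

*If $\alpha n\lambda_{R+1}\ge4$, then the infimum of $E$ over all embeddings is $0$.*

## 4 Gradient flow with constant momentum, and a speed limit

The limit equation of MM with coefficient $m\in[0,1)$ is $(1-m)\dot Y=F(Y)$. The case $m=0$ is GD.

**Theorem 4.1.** *(Lower bounds) Let $\alpha\ge0$.*

*(i) If $(1-m)\dot Y=F(Y)$ and $\|Y(0)\|\le1$, then*

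$$4E(Y(t))\ge\log\frac{R}{20+16t/(1-m)}.$$

*(ii) Replace $3/t$ in (2) by any locally integrable $\gamma(t)\ge0$, and let $\beta\in[0,1]$. Suppose that $\|Y(1)\|\le1$, that $H(1)\le\ell$, and that $E\ge0$ along the solution. Then*

$$4E(Y(t))\ge\log\frac{R}{C\ell t^2}.$$

## 5 Gradient flow with NAG

Let $C_0$ be a sufficiently large universal constant. We use the following conditions.

**(I1)** The coordinates of $Y(1)$ and $V(1)$ are independent $N(0,\sigma^2)$ variables, with $0<\sigma\le(n\alpha)^{-C_0}$.

**(T1)** $\alpha\ge1$ and $h\alpha n\lambda_n\le1$.

**(T2)** $h(\alpha n\lambda_{R+1})^2\ge C_0\sqrt R$.

Condition (T1) is the usual stability bound on the step. Condition (T2) makes the attraction strong enough to hold each cluster together. If $n\lambda_{R+1}$ and $n\lambda_n$ are of order one, both hold with $h\asymp1/\alpha$ and $\alpha\ge C\sqrt R$.

**Theorem 5.1.** *(Optimal global acceleration) Assume (I1), (T1) and (T2), and put*

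$$\tau=\ell^Ch^{-1/2}\log(1/\sigma),\qquad t_*=\ell^C\sqrt R+\tau.$$

*With probability at least $1-2e^{-R}$, every cluster of the solution of (2) has diameter at most $e^{-t}$ for all $t\ge1$, and*

$$4E(Y(t))\le\log^+\frac{\ell^CR}{t^2}+C\qquad\text{for all }t\ge\tau,\tag{5}$$

$$E(Y(t))\le(t_*/t)^c\qquad\text{for all }t\ge t_*.\tag{6}$$

The hypotheses of Theorem 4.1(ii) hold on the same event, so (5) is sharp up to $O(\log\ell)$. When $h\gtrsim1/R$, the time $t_*$ is $\sqrt R$ up to logarithmic factors.

The bound (6) also describes the picture. Two clusters within distance $d$ of each other contribute at least $c/(R^2(1+d^2))$ to $Z$. Hence, for $t\ge t_*$, the fraction of clusters that have another cluster within distance $d$ is at most $C(1+d^2)(t_*/t)^c$.

The linear theory ends with each cluster contracted essentially to a point. From an exactly contracted state, (T1) and (T2) are unnecessary. The next theorem therefore also covers the embedding stage, $\alpha=1$, from such states.

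**Theorem 5.2.** *(Contracted clusters) Let $\alpha\ge0$ and $h,\sigma_0\in(0,1]$. Put*

$$\tau=\ell^C\beta^{-1}\log\frac{4R}{\beta\sigma_0},\qquad t_*=\ell^C\sqrt R+\tau.$$

*Then (5) and (6) hold for all initial states in the unit ball of $\mathcal C\times\mathcal C$, except for a set of Lebesgue measure at most $e^{-R}\sigma_0^{4R}$.*

Lebesgue measure is taken in orthonormal coordinates. An exceptional set cannot be avoided. Collinear states remain collinear and satisfy $Z\ge c/(1+\|x\|)$. Since $\|x(t)\|\le Ct\sqrt\ell$, they need time at least $cR/\sqrt\ell$.

## 6 Expansion of the embedding

For a convex function $M$, let $M'(Y;F)=\max_{T\in\partial M(Y)}\langle T,F\rangle$ be its directional derivative.

**Proposition 6.1.** *(Acceleration through a convex test function) Let $M$ be convex and $L$-Lipschitz. Every solution of (2) satisfies, for $s\ge1$,*

$$\int_s^{2s}M'(Y;F(Y))\,dt\le5L\sup_{[s,2s]}\|V\|.$$

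The proof uses nothing about $F$. When the energy is bounded, the time average of $M'(Y;F)$ is thus $O(1/s)$. For the gradient flow, the energy bound gives only $O(1/\sqrt s)$.

We apply this on $\mathcal C$ with

$$M(x)=\max\sum_a\int_{S_a}x_a\cdot z\,dz,\qquad\Gamma(x)=M'(x;F(x)).\tag{7}$$

The maximum is over partitions of $[0,1]^2$ into sets $S_a$ of area $\pi_a$. As a maximum of linear functions, $M$ is convex, and it is $\sqrt2$-Lipschitz. The quantity $\Gamma$ measures how strongly the force spreads the clusters over a square.

A crowded embedding can have small $\Gamma$ if its clusters lie in tight clumps or along thin curves. Such configurations are detected by

$$D(x)=-\frac1{RZ}\sum_{a\ne b}\pi_b\,\Delta w(x_a-x_b).$$

Since $-\Delta w=4w^2(2w-1)$, we have $|D|\le8$.

**Proposition 6.2.** *(Volume expansion) Let $h,\sigma_0\in(0,1]$. Outside a set of measure at most $e^{-R}\sigma_0^{4R}$, every initial state in the unit ball of $\mathcal C\times\mathcal C$ satisfies*

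$$\int_1^tD(x(s))\,ds\le\frac C\beta\log\frac{4Rt}{\sigma_0}\qquad\text{for all }t\ge1.$$

**Proposition 6.3.** *(Crowding inequality) We have $\Gamma\ge0$. There are universal constants $C_1,C_2,C_3\ge2$ such that, for all $x\in\mathcal C$ and $S\in[1,R]$,*

$$1\le C_1D(x)+C_2\,\ell^{3/2}\sqrt S\,\Gamma(x)+C_2\mathbf 1\{Z(x)\le C_3/S\}.\tag{8}$$

Propositions 6.1 and 6.2 make the first two terms small on average. So $Z\le C_3/S$ for a positive fraction of the time. At those times any excess energy is kinetic, and friction removes it. This leads to Theorem 5.2. The last proposition transfers that theorem to the standard initialization.

**Proposition 6.4.** *(Reduction to contracted clusters) Assume (T1), (T2) and $\sigma\le(n\alpha)^{-C_0}$. Fix the component of $(Y(1),V(1))$ orthogonal to $\mathcal C\times\mathcal C$, with norm at most $4\sigma$. Let $z$ denote the remaining component.*

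*There is a map $g$ on $\mathcal C\times\mathcal C$, with $\sup\|g\|\le\frac12$ and $\operatorname{Lip}g\le1/(8R)$, that has the following property. If $x(t)$ is the solution started from $z+g(z)$, then*

$$|E(Y(t))-E(x(t))|\le e^{-t},$$

*and every cluster of $Y(t)$ has diameter at most $e^{-t}$.*

## 7 Conclusion

On separated clusters, Nesterov's quadratic speed-up persists through the whole nonlinear evolution of t-SNE. Up to logarithmic factors, no friction schedule is faster.

The result has several limits. It concerns the flow (2), and extending it to the discrete iteration would require a substitute for (4). It needs a random initial velocity, although a polynomially small one suffices. The proof needs $\beta>0$, so it does not settle the low-resolution equation. Finally, it leaves open very unequal cluster sizes, nonzero affinities between clusters, and the unfolding of individual clusters at $\alpha=1$.

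## A The objective and the lower bounds

### A.1 Proof of Lemma 3.1

The identities $F=-\nabla E$ and (4) follow by differentiation.

Put $d_{ij}=\log(1+|y_i-y_j|^2)$. We have $\log(1+s)=\int_0^\infty(1-e^{-us})e^{-u}\,du/u$, and Gaussian kernels are positive definite. Hence $d_{ij}$ is a squared distance in a Hilbert space (Schoenberg, 1938). Let $\Sigma$ be the sum of $d_{ij}$ over ordered pairs in a common cluster. Applying the spectral gap in each Hilbert coordinate gives

$$\sum p_{ij}d_{ij}\ge\lambda_{R+1}\sum_a\frac1{n_a}\sum_{i,j\in a}d_{ij}\ge\frac{\lambda_{R+1}R}{2n}\Sigma.$$

Keep only these pairs in $Z$. Jensen's inequality then gives $\log(Z/\zeta)\ge-\Sigma/(\zeta n^2)\ge-2R\Sigma/n^2$. Thus $E\ge0$ when $\alpha n\lambda_{R+1}\ge4$. By (3), $E\to0$ as contracted clusters move apart. ∎

### A.2 Proof of Theorem 4.1

The mean of $|y_i-y_j|^2$ over $i\ne j$ is at most $4\|Y\|^2$. Jensen's inequality gives $Z\ge1/(2+8\|Y\|^2)$, so

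$$4E\ge\log\frac R{4+16\|Y\|^2}.$$

For (i), we have $2\langle Y,F\rangle=\sum_{i\ne j}(q_{ij}-\alpha p_{ij})(1-w_{ij})\le1$. Hence $\|Y(t)\|^2\le1+t/(1-m)$.

For (ii), the identity (4) holds with $\gamma$ in place of $3/t$. It gives $\|V\|^2\le2\ell$ and $\beta\int_1^\infty\|F\|^2\le\ell$. Hence $\|Y(t)\|\le1+t\sqrt{2\ell}+\sqrt{\beta t\ell}\le Ct\sqrt\ell$. ∎

## B The two dynamical estimates

### B.1 Proof of Proposition 6.1

Put $\tilde Y=Y-\beta V$. By (2),

$$\frac{d}{dt}\tilde Y=(1+3\beta/t)V.\tag{B.1}$$

Let $\mathcal M=(M(Y)-M(\tilde Y))/\beta$, so that $|\mathcal M|\le L\|V\|$.

The functions $M(Y(t))$ and $M(\tilde Y(t))$ are locally Lipschitz. Wherever they are differentiable, the chain rule holds with any subgradient. Indeed, the subgradient inequality bounds the two one-sided derivatives in opposite directions. Thus, for almost every $t$, all $T\in\partial M(Y)$ and all $\tilde T\in\partial M(\tilde Y)$,

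$$\dot{\mathcal M}=\langle T,F\rangle+\beta^{-2}\langle T-\tilde T,Y-\tilde Y\rangle-\frac3t\langle\tilde T,V\rangle.$$

The middle term is nonnegative by convexity. Hence $M'(Y;F)\le\dot{\mathcal M}+3L\|V\|/t$. Integrate, and use $2+3\log2\le5$. ∎

### B.2 Proof of Proposition 6.2

Write $(x,v)$ for a solution in $\mathcal C\times\mathcal C$, and $\Phi_t$ for the flow from time $1$. In the unit ball, $H(1)\le\frac14\log(2R)+\frac12\le\ell$. By (4) and (B.1),

$$\|v(t)\|^2\le2\ell,\qquad\|(x,v)(t)\|\le r_t:=Ct\sqrt\ell.\tag{B.2}$$

Differentiating (3) gives $\sum_a\operatorname{div}_{x_a}F_a=RD/2+4\|F\|^2$. By Liouville's formula, the Jacobian of $\Phi_t$ satisfies

$$J_t\ge t^{-6R}\exp\Big(\frac{\beta R}2\int_1^tD\,ds\Big).$$

Since $\Phi_t$ is injective, the integral of $J_t$ over the unit ball is at most $(2r_t)^{4R}$. For an integer $j\ge1$, Markov's inequality shows that

$$J_j\le2j^2e^R(2r_j/\sigma_0)^{4R}$$

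outside a set of measure at most $e^{-R}\sigma_0^{4R}/(2j^2)$. Sum these measures over $j$ and take logarithms. This proves the claim at integer times, and $|D|\le8$ extends it to all times. ∎

## C Proof of Proposition 6.3

Let $\rho=\sum_a\pi_a\delta_{x_a}$. Note that

$$Z\le\iint w(y-y')\,d\rho(y)\,d\rho(y')=Z+1/n\le2Z.$$

### C.1 The optimal partition

We use semi-discrete Kantorovich duality (Aurenhammer et al., 1998). The maximum in (7) is attained by a partition for which there are numbers $\psi_a$ with

$$x_a\cdot z-\psi_a\ge x_b\cdot z-\psi_b\qquad\text{for all }z\in S_a\text{ and all }b.$$

Coincident points are handled by merging them and then splitting their common cell.

Write $x(z)=x_a$ and $\psi(z)=\psi_a$ on $S_a$. Then

$$\delta(z,z'):=\psi(z')-\psi(z)-z\cdot(x(z')-x(z))\ge0,$$

and therefore

$$\kappa(z,z'):=(z-z')\cdot(x(z)-x(z'))=\delta(z,z')+\delta(z',z)\ge0.$$

The centroids $T_a$ of the sets $S_a$ form a subgradient $T$ of $M$ at $x$. Symmetrizing (3) gives

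$$0\le I:=\iint w(x(z)-x(z'))^2\,\kappa(z,z')\,dz\,dz'=2Z\langle T,F\rangle\le2Z\Gamma.\tag{C.1}$$

We will also use the identity

$$\delta(z_2,z_3)-\delta(z_1,z_3)+\delta(z_1,z_4)-\delta(z_2,z_4)=(z_1-z_2)\cdot(x(z_3)-x(z_4)).$$

If $z_1,\dots,z_4$ are independent with a common law, it implies

$$\mathbb E\,\big|(z_1-z_2)\cdot(x(z_3)-x(z_4))\big|\le4\,\mathbb E\,\delta(z_1,z_2)=2\,\mathbb E\,\kappa(z_1,z_2).\tag{C.2}$$

### C.2 One scale

Put $G_r(y)=r^{-2}e^{-|y|^2/2r^2}$ and $u_r=G_r*\rho$. Then $\int u_r=2\pi$, and

$$N(r):=\int u_r^2=\frac\pi{r^2}\sum_{a,b}\pi_a\pi_be^{-|x_a-x_b|^2/4r^2}=\int|\hat\rho(\xi)|^2e^{-r^2|\xi|^2}d\xi.$$

**Lemma C.1.** *For $r\ge1$, we have $N(r)\le C\big(N(r/2)-N(r)\big)+CI^{2/3}$.*

*Proof.* For $y\in\mathbb R^2$, let $\mathbb E_y$ refer to independent points $z_i\in[0,1]^2$ with density $G_r(y-x(z))/u_r(y)$. For $r\ge1$,

$$w(x_a-x_b)^2\ge cr^{-2}\int G_r(y-x_a)G_r(y-x_b)\,dy.$$

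Since $\kappa\ge0$, it follows that

$$I\ge cr^{-2}\int u_r(y)^2\,\mathbb E_y\kappa(z_1,z_2)\,dy.\tag{C.3}$$

The density of $z_i$ is at most $1/(r^2u_r(y))$. Hence $\mathbb E_y|z_1-z_2|\ge cr\,u_r(y)^{1/2}$.

Call $y$ *regular* if $|u_r(y+r\xi)-u_r(y)|\le u_r(y)/10$ for all $|\xi|\le2$. Completing the square gives

$$\mathbb E_y\,e^{\xi\cdot(x(z_1)-y)/r}=e^{|\xi|^2/2}\,\frac{u_r(y+r\xi)}{u_r(y)}.$$

Let $y$ be regular, let $\nu$ be a unit vector, and put $X=\nu\cdot(x(z_3)-x(z_4))/r$. Then $\mathbb E_ye^X\ge0.81e>2.2$ and $\mathbb E_ye^{2X}\le1.21e^4$. By Cauchy–Schwarz,

$$2.2\le e^{1/2}+1.1e^2\,\mathbb P_y(X>1/2)^{1/2}.$$

Hence $\mathbb E_y|X|\ge c$, uniformly in $\nu$. Now (C.2) gives $\mathbb E_y\kappa\ge cr^2u_r(y)^{1/2}$. By Hölder's inequality and (C.3),

$$\int_{\rm regular}u_r^2\le(2\pi)^{1/3}\Big(\int_{\rm regular}u_r^{5/2}\Big)^{2/3}\le CI^{2/3}.$$

If $y$ is not regular, then $u_r(y)\le20r\sup_{B(y,2r)}|\nabla u_r|$. Apply the Sobolev embedding $H^2\subset L^\infty$ on these discs, integrate in $y$, and use Plancherel's theorem. With $s=r^2|\xi|^2$, this gives

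$$\int_{\text{not regular}}u_r^2\le C\int s(1+s)^2e^{-s}|\hat\rho|^2d\xi\le C\int(e^{-s/4}-e^{-s})|\hat\rho|^2d\xi.$$

The last integral equals $N(r/2)-N(r)$. ∎

### C.3 Summing the scales

Choose $J$ with $R\le4^J\le4R$. Splitting according to the dyadic size of $|y|$ gives

$$w(y)\le C\sum_{j=0}^J4^{-j}e^{-|y|^2/4^{j+1}}+4^{-J}.$$

Also $4^{-J}\le\sum_a\pi_a^2\le N(1)$. Therefore $Z\le C\sum_{j=0}^JN(2^j)$.

The differences in Lemma C.1 telescope, so $Z\le CN(1/2)+C\ell I^{2/3}$. Write $N(1/2)=(N(1/2)-N(1))+N(1)$, and apply the lemma once more with $r=1$. This gives

$$Z\le C\big(N(1/2)-N(1)\big)+C\ell I^{2/3}.$$

Put $f=-\Delta w*\rho$ and

$$\mathcal B=\int f\,d\rho=(2\pi)^{-2}\int|\xi|^2\hat w\,|\hat\rho|^2\,d\xi,\qquad\text{where}\quad\hat w(\xi)=\pi\int_0^\infty e^{-s-|\xi|^2/4s}\frac{ds}s.$$

Restricting to $s\in[1,2]$ shows that $\hat w\ge ce^{-|\xi|^2/4}$. Thus $N(1/2)-N(1)\le C\mathcal B$, and

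$$Z\le C\mathcal B+C\ell I^{2/3}.\tag{C.4}$$

### C.4 Comparison with the divergence

Since $-\Delta w(0)=4$,

$$ZD=\frac1R\sum_af(x_a)-\frac4R\ge\mathcal B-2c_0\int|f|\,d\rho-\frac4R.$$

The function $\hat w$ has a logarithmic singularity at $0$ and decays exponentially. So $(1+|\xi|^2)^2|\xi|^2\hat w$ is bounded, which gives $\|f\|_{H^2}^2\le C\mathcal B$. Summing over unit squares $\square$ and using the Sobolev embedding,

$$\int|f|\,d\rho\le\Big(\sum_\square\rho(\square)^2\Big)^{1/2}\Big(\sum_\square\sup_\square f^2\Big)^{1/2}\le C\sqrt{Z\mathcal B}.$$

Hence $\mathcal B\le2ZD+Cc_0^2Z+8/R$.

Insert this in (C.4), and choose $c_0$ small enough to absorb the term in $c_0^2Z$. Divide by $Z$ and use (C.1). For a fixed constant $C'\ge1$, we obtain

$$1\le C'D+\frac C{RZ}+C\ell\,\Gamma^{2/3}Z^{-1/3}.$$

Suppose that $Z>C_3/S$, with $C_3$ large. Then the second term is at most $1/4$. By Young's inequality, the third is at most $1/4+C\ell^{3/2}\sqrt S\,\Gamma$. This proves (8) with $C_1=2C'$.

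If $Z\le C_3/S$, then (8) holds as soon as $C_2\ge1+8C_1$, because $D\ge-8$. ∎

## D Proof of Theorem 5.2

Fix a solution that satisfies the conclusion of Proposition 6.2. Put $\tau_0=\beta^{-1}\log(4R/(\beta\sigma_0))$.

For $t\ge T\ge\tau_0$, that proposition and $|D|\le8$ give $\int_T^tD\,ds\le CT(1+\log(t/T))$. Integration by parts yields

$$\int_T^ts^{\theta-1}D\,ds\le CT^\theta\qquad(0\le\theta\le1/2).\tag{D.1}$$

Proposition 6.1 and (B.2), summed over dyadic intervals, give

$$\int_T^\infty\Gamma\,\frac{ds}s\le\frac{C\sqrt\ell}T.\tag{D.2}$$

### D.1 The learning curve

Fix $S\in[1,R]$. Put

$$T_S=\ell^2\sqrt S+\tau_0,\qquad E_S=\frac14\log\frac{C_3}{S\zeta}\ge0.$$

Integrate (8) against $ds/s$. By (D.1) and (D.2),

$$\int_{T_S}^t\mathbf 1\{E\le E_S\}\,\frac{ds}s\ge c\log\frac t{T_S}-C.$$

When $E\le E_S$, we have $\|v\|^2\ge2(H-E_S)$. So (4) gives, for almost every $t$,

$$\frac d{dt}(H-E_S)_+\le-\frac6t\,\mathbf 1\{E\le E_S\}\,(H-E_S)_+.$$

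Since $H\le\ell$, it follows that $(H-E_S)_+\le C\ell(T_S/t)^c$. Hence, for a universal constant $C_4$,

$$E\le H\le E_S+1\qquad\text{for all }t\ge\ell^{C_4}T_S.\tag{D.3}$$

Given $t\ge2\ell^{C_4}(\tau_0+\ell^2)$, choose $S=\min\{R,\,t^2/(4\ell^{2C_4+4})\}$. Then (D.3) applies and proves (5).

### D.2 Convergence to the infimum

Let $T=\ell^{C_4}T_R$. By (D.3), $E\le C$ for $t\ge T$. Define

$$\tilde x=x-\beta v,\qquad\chi=\frac{\|\tilde x\|}t,\qquad W=\langle\tilde x,v\rangle+\frac\beta2\|v\|^2,\qquad\mathcal L=H+\frac{\chi^2}8-\frac W{16t}.$$

Then $E\le\mathcal L\le C(E+\|v\|^2+\chi^2)$.

From (B.1), $t(\chi^2)'\le-\chi^2+16\|v\|^2$. From (2),

$$\dot W=\|v\|^2+\langle x,F\rangle-\frac3t\langle\tilde x,v\rangle,\qquad\text{so}\qquad t(W/t)'\ge\langle x,F\rangle-4\chi\|v\|.$$

Together with (4), these give

$$t\dot{\mathcal L}\le-\frac34\|v\|^2-\frac1{16}\chi^2-\frac1{16}\langle x,F\rangle.\tag{D.4}$$

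It remains to bound $\langle x,F\rangle$ from below. With $w_{ab}=w(x_a-x_b)$, we have

$$2Z\langle x,F\rangle=\sum_{a\ne b}\pi_a\pi_bw_{ab}(1-w_{ab}).$$

The formula for $\Delta w$ gives $4w\le-\Delta w+12w(1-w)$. Evaluate this at $x_a-x_b$, multiply by $\pi_b/(RZ)$, and sum over $a\ne b$. Since $\pi_a/2\le1/R\le2\pi_a$,

$$2(1-e^{-4E})=2(Z-\zeta)/Z\le D+48\langle x,F\rangle.$$

For $t\ge T$ the left side is at least $cE$. So (D.4) becomes $t\dot{\mathcal L}\le-\theta\mathcal L+D/768$, with a universal $\theta\in(0,1/2]$. By (D.1) and (B.2),

$$t^\theta\mathcal L(t)\le T^\theta(\mathcal L(T)+C)\le C\ell T^\theta.$$

This proves (6), after enlarging the power of $\ell$ in $t_*$. ∎

## E Random initialization

### E.1 Proof of Proposition 6.4

Here $K$ denotes quantities of the form $(n\alpha)^C$. No constant $C$ in this subsection depends on $C_0$. Put

$$A=\alpha n\mathbf L(\mathbf P),\qquad a=\alpha n\lambda_{R+1},\qquad\Lambda=\beta a,\qquad\mu=R^{1/4}.$$

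By (T1) and (T2),

$$a\le A\le\beta^{-2}\ \text{ on }\mathcal C^\perp,\qquad\sqrt{C_0}\,\mu\le\Lambda\le\sqrt a\le\beta^{-1}\le n\alpha.$$

**The Hessian.** Let $B(x)$ be the Hessian of $\frac14\log Z$ on the full space, at a point $x\in\mathcal C$. We have $|\nabla w|\le w$ and $|\nabla^2w|\le6w$. Therefore

$$\|B\|\le\frac CZ\max_i\frac1n\sum_jw_{ij}.$$

The kernel $w$ is positive definite, so Cauchy–Schwarz gives $n^{-1}\sum_jw_{ij}\le(Z+1/n)^{1/2}$. Hence $\|B\|\le C\mu^2$.

By (3), $B$ preserves $\mathcal C$. Since $B$ is symmetric, it also preserves $\mathcal C^\perp$. For $u\in\mathcal C^\perp$ with $\|u\|\le1/K$, we have $Z(x+u)\ge\zeta/2$. In that region $F$ and its first three derivatives are bounded by $K$, and

$$F(x+u)=F(x)-(A+B(x))u+O(K\|u\|^2).$$

**Contraction of the clusters.** Write $Y=x+u$ and $V=v+\eta$, with $u,\eta\in\mathcal C^\perp$. Use the squared norms $\mu^2\|x\|^2+\|v\|^2$ and

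$$Q=\langle u,Au\rangle+\|\eta\|^2-\beta\langle Au,\eta\rangle.$$

The form $Q$ lies between $\frac12$ and $\frac32$ times $\langle u,Au\rangle+\|\eta\|^2$. Both norms agree with the original ones up to factors $K$. In the first norm, the vector field on $\mathcal C\times\mathcal C$ is $C\mu$-Lipschitz.

Consider the linear system $\dot u=\eta-\beta Au$, $\dot\eta=-Au$. On an eigenspace of $A$ with eigenvalue $a'$, differentiation gives $\dot Q=-\beta a'Q$. Thus $\dot Q\le-\Lambda Q$ for this system.

The remaining linear terms are $(-\beta Bu,\,-Bu-3\eta/t)$. Their norm is at most $C(\mu^2/\sqrt a+1)\sqrt Q\le C\mu\sqrt Q$. Hence, for large $C_0$, a tube $\{Q\le K^{-2}\}$ is forward invariant. The initial state lies in this tube, and with $s=t-1$,

$$\sqrt{Q(t)}\le K\sigma e^{-\Lambda s/4}.\tag{E.1}$$

In the tube, the symmetric part of the derivative of the full vector field is at most $C\mu$. Let $\Psi_t$ be the full flow. The variational equations now bound the derivatives of $\Psi_t$, $\Phi_t$ and $\Phi_t^{-1}$, of orders one to three, by $Ke^{C\mu s}$.

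**The shadowing solution.** Let $\Pi$ denote orthogonal projection onto $\mathcal C$, applied to each component. Define

$$z_t=\Phi_t^{-1}\Pi\Psi_t(z,u(1),\eta(1)).$$

Then $z_1=z$, and

$$\dot z_t=D\Phi_t^{-1}\,(\beta\epsilon,\epsilon),\qquad\epsilon=\Pi F(x+u)-F(x).$$

By (E.1), $\|\dot z_t\|\le K\sigma e^{(C\mu-\Lambda/4)s}$ uniformly in $z$. The second derivatives of $\dot z_t$ in $z$ are at most $Ke^{C\mu s}$. Landau's inequality $\|D\phi\|_\infty^2\le4\|\phi\|_\infty\|D^2\phi\|_\infty$ then shows that $\dot z_t$ and its first derivative in $z$ are at most $K\sqrt\sigma e^{-\Lambda s/16}$.

Consequently $g=\int_1^\infty\dot z_t\,dt$ has supremum and Lipschitz constant at most $K\sqrt\sigma$. Moreover,

$$\|\Pi\Psi_t-\Phi_t(z+g(z))\|\le Ke^{C\mu s}\,\|z_t-z-g(z)\|\le K\sqrt\sigma e^{-s}.$$

The function $E$ is $K$-Lipschitz in the tube. All assertions follow from the last estimate, (E.1) and $\sigma\le(n\alpha)^{-C_0}$. ∎

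### E.2 Proof of Theorem 5.1

In orthonormal coordinates, the initial state has $4n$ independent $N(0,\sigma^2/n)$ entries. By the chi-square tail bound, its norm is at most $4\sigma$ with probability at least $1-e^{-n}$.

Condition on an orthogonal component of norm at most $4\sigma$. The component $z$ is independent of it. The map $z\mapsto z+g(z)$ is injective, with Jacobian at least $(1-1/(8R))^{4R}\ge1/2$ almost everywhere. So $z+g(z)$ has density at most $\sigma_0^{-4R}$, where $\sigma_0=\sigma/\sqrt n$. It lies in the unit ball whenever $\|z\|\le4\sigma$.

Therefore $z+g(z)$ lies in the exceptional set of Theorem 5.2 with probability at most $e^{-R}$. Also $\log(4R/(\beta\sigma_0))\le C\log(1/\sigma)$. Theorem 5.2 and Proposition 6.4 now give the diameter bound, together with (5) and (6) up to an additive error $Ce^{-t}$. This error is absorbed by enlarging $C$. The total failure probability is at most $e^{-n}+e^{-R}\le2e^{-R}$. ∎
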